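# Bandits with Anonymous Side Observations: The Price of Missing Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit problem with free side observations, the agent is shown, with probability $\epsilon$ per stage, an extra reward and the name of the arm that produced it. We ask what the name is worth. For Gaussian arms, regret remains bounded in time without it.

We also compute the cost. Suppose free observations come from a uniformly random arm and the gaps are spread over an interval $[a,b]$. As the number of arms $K$ grows, the optimal regret among sub-logarithmic algorithms is
$$(1+o(1))\sum_{i\ge2}\frac2{\Delta_i}\left[\log\frac1\epsilon+\frac{\log K\,\log\log K}{2\log\rho}\right],\qquad \rho=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.$$
One algorithm attains this value without knowing $\epsilon$, $a$ or $b$.

## 1 INTRODUCTION

A bandit algorithm explores forever because an arm that looks bad may only have been unlucky. Degenne, Garcelon and Perchet [2018] showed that a thin stream of free observations removes this burden. If they arrive at rate $\epsilon$, the factor $\log T$ in the regret essentially becomes $\log(1/\epsilon)$.

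Their argument credits each free observation to its arm, which is not always possible. A gambler may hear a payout without seeing the machine. An advertiser may receive outcomes from which campaign identifiers were removed. Such an *anonymous* observation is a sample from a mixture. With uniform weights its law is invariant under permutations of the arms, so these samples alone can never identify the best arm.

They are useful for another reason. The agent learns the mean of her favourite arm very precisely. The mixture can then tell her that no other arm is as good. The question is how long this takes, and we give three sharp answers. In each, the optimal regret is $\sum_{i\ge2}2L/\Delta_i$ to first order.

| Regime | $L$ |
|---|---|
| Fixed instance, $\epsilon\to0$ | $\log(1/\epsilon)$, as with labels |
| $K\to\infty$, gaps spread over $[a,b]$, any $\epsilon$ | $\log(1/\epsilon)+\log K\log\log K/(2\log\rho)$ |
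| Fixed $K\ge3$, gaps of order $\delta\to0$ in the worst configuration, any $\epsilon$ | $\log(1/\epsilon)+2(K-2)\log(1/\delta)$ |

Section 2 presents the model and Section 3 the lower bounds. Section 4 gives the matching algorithm. It also shows that when the mixture weights are unknown, ties between suboptimal arms separate bounded from logarithmic regret. Longer proofs are in the appendices.

### 1.1 RELATED WORKS

We take from Degenne et al. [2018] the passive observer, the class of sub-logarithmic algorithms, and the idea of applying a change of measure at a well-chosen finite horizon. Gur and Momeni [2019] allow arbitrary arrival processes and unknown maps from auxiliary data to rewards. Hou et al. [2026] study a budget of free exploration. In these works, as with feedback graphs [Mannor and Shamir, 2011; Caron et al., 2012], observations come with their arms. The anonymous feedback of Pike-Burke et al. [2018] concerns the agent's own delayed rewards. We know of no earlier analysis of unlabelled free observations.

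Bounded regret can also come from prior knowledge of the means [Lai and Robbins, 1984; Bubeck et al., 2013; Lattimore and Munos, 2014]. Our joint confidence set follows the last of these papers. Here that knowledge must be acquired by deconvolution, whose speed determines the regret.

Moment matching and unbiased Hermite estimators are standard tools for Gaussian mixtures [Cai and Low, 2011; Wu and Yang, 2020]. Our problem differs in that the agent can also sample each component at a cost, which is what produces the constant $1/(2\log\rho)$. Brouwer's theorem was used to solve moment equations by Bondarenko and Viazovska [2010].

## 2 MULTI-ARMED BANDITS AND ANONYMOUS FEEDBACK

### 2.1 THE MODEL

An instance is a vector $\mu\in[0,1]^K$ with $K\ge2$. At each stage the agent pulls an arm $i$ and receives a reward with law $\mathcal N(\mu_i,1)$. Then, with probability $\epsilon\in(0,1]$, she sees a sample from
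$$Q_\mu=\sum_ip_i\,\mathcal N(\mu_i,1).$$
All draws are independent. The weights $p_i$ are positive, and they are known except in Section 4.4.

Unless stated otherwise, arm 1 is the unique optimal arm of $\mu$. Let $\Delta_i=\max_j\mu_j-\mu_i$, and let $N_i(T)$ count the pulls of arm $i$. The regret is $R_T=\sum_i\Delta_i\mathbb EN_i(T)$, and $R_\infty=\sup_TR_T$.

The letter $C$ denotes constants that may change between lines. They are universal, except that in the many-arm regime they may depend on the fixed parameters. Constants $C_K$ depend only on $K$.

### 2.2 WHY FINITE REGRET IS POSSIBLE

Call $\lambda\in[0,1]^K$ a *rival* if $\max_{i\ge2}\lambda_i\ge\lambda_1$. Let $G_\lambda$ be the distribution function of $Q_\lambda$, and define
$$d(\lambda,\mu)=\max\{|\lambda_1-\mu_1|,\ \|G_\lambda-G_\mu\|_\infty\},\qquad r=\inf_{\lambda\text{ rival}}d(\lambda,\mu).$$
Both $\mu_1$ and $G_\mu$ can be learned without incurring regret.

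**Lemma 1.** *The infimum is attained, and $r>0$.*

*Proof.* The rivals form a compact set and $d$ is continuous. If $d(\lambda,\mu)=0$, characteristic functions show that $\sum_ip_i\delta_{\lambda_i}=\sum_ip_i\delta_{\mu_i}$. Removing the common term $i=1$ gives $\max_{i\ge2}\lambda_i=\max_{i\ge2}\mu_i<\lambda_1$. So $\lambda$ is not a rival. ∎

## 3 LOWER BOUNDS

**Definition 1.** An algorithm is *sub-logarithmic with constant $A$* if, for every instance and every $T$,
$$R_T\le A\log(eT)\sum_{i:\Delta_i>0}\frac1{\Delta_i}.$$

For means in $[0,1]$, this is the definition of Degenne et al. up to constants. Below, $A$ is fixed. The algorithm may otherwise be tuned to $K$, to $\epsilon$, and even to the instance on which it is evaluated.

### 3.1 MANY ARMS

Fix $0<a<b<\mu^\star<1$ and let $I=[\mu^\star-b,\mu^\star-a]$. In the *many-arm regime*, $K\to\infty$, the weights are uniform, $\mu_1=\mu^\star$, and all other means lie in $I$. The rate $\epsilon$ may depend arbitrarily on $K$. Put
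$$\rho=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad \Lambda=\log K\log\log K,\qquad L=\log\frac1\epsilon+\frac{\Lambda}{2\log\rho}.$$

The means are *well spread* if the minimum number of means in a subinterval of $I$ of length $(\log K)^{-3}$ is $K^{1-o(1)}$. Equally spaced means qualify, as do the quantiles of any density bounded below on $I$.

**Theorem 1.** *In the many-arm regime with well spread means, every sub-logarithmic algorithm satisfies*
$$R_\infty\ge(1-o(1))\sum_{i\ge2}\frac{2L}{\Delta_i}.$$

For fixed $\epsilon$, this is of order $K\log K\log\log K$. With labels, Theorem 3 of Degenne et al. gives $O(K\log K)$. Losing the labels therefore changes the order of the regret.

The proof promotes one arm to first place and conceals the change by moving the others very slightly.

**Lemma 2.** *Assume the means are well spread and fix $0<c<1/(2\log\rho)$. For every small enough $\eta>0$ there is $\gamma>0$ with the following property. For large $K$ and every $j\ge2$, some instance $\lambda$ satisfies*
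$$\lambda_1=\mu_1,\qquad\lambda_j=\mu_1+\eta,\qquad|\lambda_i-\mu_i|\le K^{-1/2-\gamma}\quad(i\ne1,j),$$
*and $\sum_i\lambda_i^m=\sum_i\mu_i^m$ for all integers $1\le m\le c\log K$.*

The displacements are too small to be detected by the pulls that the agent can afford. The matching moments hide them from the free observations.

### 3.2 SMALL GAPS

Now fix $K\ge3$, uniform weights, and a *shape* $g$ with $g_1=0$ and $g_i>0$ for $i\ge2$. Let $\mu_i=1/2-\delta g_i$.

**Theorem 2.** *The following bounds hold for every sub-logarithmic algorithm once $\delta$ is small enough, uniformly in $\epsilon$.*

1. *For every shape there is $c_g>0$ such that $R_\infty\ge\frac{c_g}\delta\log\frac1{\epsilon\delta^2}$.*
2. *For every $\gamma>0$ there is a shape such that*
$$R_\infty\ge(1-\gamma)\sum_{i\ge2}\frac2{\Delta_i}\log\frac1{\epsilon\,\delta^{2K-4}}.$$

With labels, no factor $\log(1/\delta)$ is needed. The leader of the free observations at stage $t$ is arm $i$ with probability at most $2e^{-\epsilon(t-1)\Delta_i^2/(16K)}$. Following it costs $O(1/\delta)$ for fixed $\epsilon$.

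## 4 ALGORITHM AND UPPER BOUNDS

### 4.1 EXPLORING UNTIL AN ARM IS CERTIFIED

Define
$$f(x)=\log(e+x)+3\log\log(e+x),\qquad w_t(m)=4\sqrt{\frac{\log(Kt)}m},\qquad n=\left\lceil\log K\sqrt{\log\log(16K)}\right\rceil.$$
The algorithm maintains a confidence set $\mathcal C_t$, defined below. It has three kinds of stages and stores their rewards separately.

> **Algorithm 1.** At stage $t$:
>
> 1. **Survey.** During the $Kn$ stages following stage $\lceil e^n\rceil$, pull each arm $n$ times.
> 2. **Certified stage.** Otherwise, if $\mathcal C_t\neq\emptyset$ and one arm is strictly best for all $\lambda\in\mathcal C_t$, pull it.
> 3. **Exploration stage.** Otherwise, if this is the $s$-th exploration stage, pull an arm maximizing $\overline X+\sqrt{2f(s/N)/N}$. Here $N$ and $\overline X$ are the number and average of that arm's earlier exploration rewards. The index is infinite if $N=0$.

Indices of this type go back to Lai [1987].

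Let $\widehat G_t$ be the empirical distribution function of the $F_t$ free observations received before stage $t$. Let $\widehat H$ be that of the $K$ survey averages. Let $H_\lambda$ be the distribution function of $\frac1K\sum_i\mathcal N(\lambda_i,1/n)$. Then $\mathcal C_t$ consists of the $\lambda\in[0,1]^K$ that pass the following tests, where a test with no data is omitted.

- **(a)** For each arm $i$, the average of its $N$ exploration rewards is within $w_t(N)$ of $\lambda_i$. The same holds for its certified rewards, with their own count.
- **(b)** $\|\widehat G_t-G_\lambda\|_\infty\le w_t(F_t)$.
- **(c)** Once the survey is over, $\|\widehat H-H_\lambda\|_\infty\le w_t(K)$.

**Theorem 3.** *Algorithm 1 is sub-logarithmic with a universal constant. Let $S$ be its total number of exploration stages, $L_i=\log(e+\Delta_i^2\,\mathbb ES)$ and $\Gamma=\sum_{i\ge2}\Delta_i^{-2}$. Then*
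$$R_\infty\le\sum_{i\ge2}\frac{2L_i+CL_i^{2/3}}{\Delta_i}+n\sum_{i\ge2}\Delta_i,\tag{1}$$
$$\mathbb ES\le C\left(Kn+\Gamma\log(e\Gamma)+\frac1{\epsilon r^2}\log\frac K{\epsilon r}\right).\tag{2}$$

In particular, the regret is finite. On a fixed instance it is at most $(1+o(1))\sum_{i\ge2}2\log(1/\epsilon)/\Delta_i$ as $\epsilon\to0$. When $\mu_1<1$, no sub-logarithmic algorithm does better even with labels (see the remark after Lemma 4).

### 4.2 MANY ARMS

**Theorem 4.** *In the many-arm regime, whether or not the means are well spread, Algorithm 1 satisfies*
$$R_\infty\le(1+o(1))\sum_{i\ge2}\frac{2L}{\Delta_i}.$$

This matches Theorem 1. It rests on a deterministic statement.

**Lemma 3.** *Fix $\beta\in[0,1/2]$ and $c>(1-\beta)/\log\rho$. In the many-arm regime, for large $K$, no rival satisfies both*
$$d(\lambda,\mu)\le e^{-c\Lambda/2}\qquad\text{and}\qquad\|H_\lambda-H_\mu\|_\infty\le K^{-\beta}.$$

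Without the survey we could only use $\beta=0$. The survey has negligible regret and locates each mean only roughly, but it estimates $H_\mu$ to within $K^{-1/2+o(1)}$. This allows $\beta$ to approach $1/2$ and halves the coefficient of $\Lambda$.

### 4.3 SMALL GAPS

**Theorem 5.** *Let the weights be uniform and put $\Pi=\prod_{j\ge2}\Delta_j$. On every instance, the quantities $L_i$ in (1) satisfy*
$$L_i\le\log\frac1{\epsilon\prod_{j\ne1,i}\Delta_j^2}+C_K\log\log\frac{16}{\epsilon\Pi}.$$

Each additional suboptimal arm thus multiplies the effective rate by its squared gap. For $K=2$ the product is empty. In the setting of Theorem 2, the bound gives
$$R_\infty\le(1+o(1))\sum_{i\ge2}\frac2{\Delta_i}\log\frac1{\epsilon\delta^{2K-4}},$$
so both the constant 2 and the exponent $2K-4$ are sharp.

### 4.4 UNKNOWN WEIGHTS

If $p$ is unknown, modify test (b) so that it need only hold for some weight vector in the closed simplex.

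**Theorem 6.** *If the means are pairwise distinct, the modified algorithm satisfies Theorem 3 with some $r>0$ depending only on $\mu$ and $p$.*

*Conversely, suppose $\mu_i=\mu_j<\mu_1<1$ for some $i\ne j$. Any algorithm that does not use $p$, and is sub-logarithmic with constant $A$ for all positive $p$, satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb EN_i(T)}{\log T}\ge\frac2{\Delta_i^2}.$$

## 5 CONCLUSION

Labels are not needed for bounded regret, nor for the optimal coefficient of $\log(1/\epsilon)$. They matter when arms are numerous or close together. Their value is then set by the number of moments behind which a better arm can hide.

The results have limits. They use Gaussian rewards with known variance, and the many-arm and small-gap constants are for uniform weights. The small-gap constant is determined only for the worst shape. Finally, we make no claim that the certification step can be computed efficiently.

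## A LOWER BOUND PROOFS

### A.1 Generalities

**Lemma 4.** *Let $\lambda$ be an instance with $\lambda_1=\mu_1$ in which arm 1 is suboptimal. Suppose all positive gaps of $\mu$ and $\lambda$ are at least $\Delta_0$. A sub-logarithmic algorithm satisfies, for every $T$,*
$$\frac12\sum_{i\ge2}(\lambda_i-\mu_i)^2\,\mathbb E_\mu N_i(T)+\epsilon T\,\mathrm{KL}(Q_\mu,Q_\lambda)\ge\log\frac{T\Delta_0^2}{AK\log(eT)}-2.$$

*Proof.* The left side is the divergence between the laws of the first $T$ stages. Let $B=AK\log(eT)/(T\Delta_0^2)$, and assume $B<1$, since otherwise the claim is trivial. Definition 1 gives
$$u:=\mathbb E_\mu N_1(T)/T\ge1-B,\qquad v:=\mathbb E_\lambda N_1(T)/T\le B.$$
By data processing for $[0,1]$-valued statistics [Garivier et al., 2019], the divergence is at least the Bernoulli divergence $\mathrm{kl}(u,v)\ge u\log(1/v)-\log2$. Conclude with $B\log(1/B)\le1/e$. ∎

*Remark.* With labels, the same proof applies with $\mathrm{KL}(Q_\mu,Q_\lambda)$ replaced by a number at most $1/2$. Raise only arm $j$ to $\mu_1+\eta$ and take $T=\lfloor1/\epsilon\rfloor$. This gives $\mathbb EN_j(T)\ge(2-o(1))\log(1/\epsilon)/(\Delta_j+\eta)^2$, which proves the optimality claimed after Theorem 3.

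The next lemma is standard. Write $\mathrm{He}_m$ for the monic Hermite polynomials and $\varphi$ for the standard normal density.

**Lemma 5.** *Suppose all coordinates of $\lambda$ and $\mu$ lie in an interval of length $D\le1$. Suppose also that $\sum_ip_i\lambda_i^m=\sum_ip_i\mu_i^m$ for $1\le m\le k$, where $k\ge1$. Then $\mathrm{KL}(Q_\mu,Q_\lambda)\le CD^{2k+2}/(k+1)!$.*

*Proof.* Translate so that the common first moment is zero. The density of $Q_\lambda$ is
$$\varphi(y)\sum_ip_ie^{\lambda_iy-\lambda_i^2/2}=\varphi(y)\sum_{m\ge0}\Big(\sum_ip_i\lambda_i^m\Big)\frac{\mathrm{He}_m(y)}{m!}.$$
By Jensen's inequality it is at least $e^{-1/2}\varphi(y)$. Orthogonality then gives $\mathrm{KL}\le\chi^2\le e^{1/2}\sum_{m>k}4D^{2m}/m!$. ∎

**Polynomial inequalities.** Let $z$ be the increasing affine map from $I$ onto $[-1,1]$. For $y\in\mathbb C$, put
$$\Phi(y)=\max_\pm\big|z(y)\pm\sqrt{z(y)^2-1}\big|.$$
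The function $\Phi$ is continuous, equals 1 on $I$, increases on the real line to the right of $I$, and satisfies $\Phi(\mu^\star)=\rho$. At distance $h$ from $I$ it is at most $1+C(\sqrt h+h)$.

For a polynomial $P$ of degree at most $k$, the classical inequalities of Bernstein and Markov are
$$|P(y)|\le\Phi(y)^k\|P\|_I,\qquad\|P'\|_I\le\frac{2k^2}{b-a}\|P\|_I,\tag{3}$$
where $\|\cdot\|_I$ is the supremum norm on $I$.

### A.2 Many Arms

*Proof of Lemma 2.* Let $k=\lfloor c\log K\rfloor$. For small $\eta<1-\mu^\star$, there is $\gamma>0$ such that $\Phi(\mu_1+\eta)^k\le K^{1/2-4\gamma}$.

Let $\mathcal P$ be the space of real polynomials of degree less than $k$, and set
$$\langle u,v\rangle=\sum_{i\ne1,j}u(\mu_i)v(\mu_i),\qquad\|u\|_2^2=\langle u,u\rangle.$$
By Markov's inequality, $|u|\ge\|u\|_I/2$ on some subinterval of $I$ of length $(b-a)/(4k^2)$. This length exceeds $(\log K)^{-3}$ for large $K$. Since the means are well spread,
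$$\|u\|_2\ge K^{1/2-\gamma}\|u\|_I\qquad(u\in\mathcal P).\tag{4}$$
In particular, $\langle\cdot,\cdot\rangle$ is an inner product.

We seek $\lambda_i=\mu_i+u(\mu_i)$ for $i\ne1,j$, with $u\in\mathcal P$. The first $k$ power sums agree exactly when $\sum_i\int_{\mu_i}^{\lambda_i}v=0$ for all $v\in\mathcal P$. This reads $\langle u,v\rangle=\ell_u(v)$, where
$$\ell_u(v)=-\int_{\mu_j}^{\mu_1+\eta}v(y)\,dy-\sum_{i\ne1,j}\int_{\mu_i}^{\mu_i+u(\mu_i)}\big(v(y)-v(\mu_i)\big)\,dy.$$

Suppose $\|u\|_2\le1$. Then $\|u\|_I\le k^{-2}$ by (4). Within distance $k^{-2}$ of $I$, (3) gives $|v'|\le Ck^2\|v\|_I$. Bounding the first integral by (3) and then using (4),
$$|\ell_u(v)|\le\big(K^{1/2-4\gamma}+Ck^2\|u\|_2^2\big)\|v\|_I\le2K^{-3\gamma}\|v\|_2.$$

The map sending $u$ to the Riesz representative of $\ell_u$ is continuous. It sends the unit ball into the ball of radius $2K^{-3\gamma}\le1$, so it has a fixed point by Brouwer's theorem. By (4), this fixed point satisfies $\|u\|_I\le2K^{-1/2-2\gamma}\le K^{-1/2-\gamma}$.

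Finally, $\lambda\in[0,1]^K$ for large $K$ because $I\subset(0,1)$. No threshold on $K$ depended on $j$. ∎

*Proof of Theorem 1.* Take $c,\eta,\gamma,k$ as above and let $T=\lfloor(k+1)!/\epsilon\rfloor$. Then
$$\log T=\log(1/\epsilon)+(c+o(1))\Lambda,\qquad\log K=o(\log T).$$
Apply Lemma 4 to the instance given by Lemma 2, with $\Delta_0=\min(a,\eta)$.

By Lemma 5, the free observations contribute at most $C$ to the left side. Since $\sum_{i\ge2}\mathbb EN_i(T)\le AK\log(eT)/a^2$, the arms $i\ne1,j$ contribute $O(K^{-2\gamma}\log T)$. Hence, uniformly in $j$,
$$\mathbb EN_j(T)\ge\frac{(2-o(1))\log T}{(\Delta_j+\eta)^2}.$$
Multiply by $\Delta_j$, sum over $j$, and use $R_\infty\ge R_T$. Let $\eta\downarrow0$ and then $c\uparrow1/(2\log\rho)$. ∎

### A.3 Small Gaps

*Proof of Theorem 2.* Suppose $h\in\mathbb R^K$ has $h_1=0$ and $h_2<0$, and shares its first $k\ge1$ power sums with $g$. Take $\lambda_i=1/2-\delta h_i$ and $T=\lfloor1/(\epsilon\delta^{2k+2})\rfloor$. Lemmas 4 and 5, with $\Delta_0$ and $D$ of order $\delta$, give
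$$\sum_{i\ge2}(g_i-h_i)^2\,\mathbb EN_i(T)\ge\frac{2-o(1)}{\delta^2}\log\frac1{\epsilon\delta^{2k}},\tag{5}$$
uniformly in $\epsilon$. Also, $R_T=\delta\sum_ig_i\mathbb EN_i(T)$.

For part 1, take $k=1$, $h_2=-1$, $h_3=g_2+g_3+1$, and $h_i=g_i$ otherwise.

For part 2, take $g_i=1+(i-2)M$ for $i\ge2$. Fix $\eta\in(0,1]$, and put $P(y)=\prod_{i\ge2}(y+g_i)$ and $B=3(K-2)!$. As $M\to\infty$,
$$\frac{P(\eta)}{M^{K-2}}\to(1+\eta)(K-2)!<B,\qquad\frac{P(-g_i\pm B)}{M^{K-2}}\to\pm B\prod_{l\ge2,\ l\ne i}(l-i).$$
So for large $M$, the polynomial $P-P(\eta)$ has a root $-h_i$ within $B$ of $-g_i$ for each $i\ge3$. These roots are distinct, and the remaining root is $-h_2=\eta$.

The two polynomials differ only in their constant term. By Newton's identities, $g$ and $h$ share their first $K-2$ power sums. If also $M\ge B^2$, then (5) yields
$$R_T\ge\frac{2-o(1)}{(1+\eta)^2\,\delta}\log\frac1{\epsilon\delta^{2K-4}}.$$
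Since $\sum_{i\ge2}1/\Delta_i\le(1+K/M)/\delta$, it suffices to take $\eta$ small and $M$ large. ∎

## B UPPER BOUND PROOFS

### B.1 Generalities

We draw the rewards in advance, with one independent sequence for each arm and each kind of stage.

**Lemma 6.** *Consider any instance in which arm 1 is optimal, possibly with ties. Let $\Delta_i>0$ and $\eta\in(0,1/4]$. There is a random variable $W_i$ with $\mathbb EW_i\le C/(\eta\Delta_i)^2$ such that, for all $s$ simultaneously, the first $s$ exploration stages contain at most*
$$W_i+\frac{2f(s\Delta_i^2)}{(1-2\eta)^2\Delta_i^2}$$
*pulls of arm $i$.*

*Proof.* Let $\xi=\eta\Delta_i$, and let $\overline X_{i,N}$ be the average of the first $N$ exploration rewards of arm $i$. Put $M_N=N(\mu_1-\overline X_{1,N})$. Call $s$ *low* if $M_N\ge\xi N+\sqrt{2Nf(s/N)}$ for some $N\ge1$.

For $N\in[u,2u)$, this inequality implies $M_N\ge\sqrt{2N\theta}$, where $\theta=f(s/(2u))+\xi^2u/2\ge1$. Cut $[u,2u)$ into $\lceil\theta\rceil$ equal intervals, each with endpoint ratio at most $1+1/\theta$. On each, Doob's maximal inequality bounds the probability by $e^{-\theta/(1+1/\theta)}\le e^{1-\theta}$. The whole block therefore has probability at most $2e\theta e^{-\theta}$.

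Now use $f(x)e^{-f(x)}\le4/((e+x)\log^2(e+x))$, and sum over $s\ge1$ and $u\in\{1,2,4,\dots\}$. The expected number of low $s$ is at most
$$C\sum_uu\,(1+\xi^2u/2)\,e^{-\xi^2u/2}\le C/\xi^2.$$
Set
$$W_i=1+\#\{s\text{ low}\}+\#\{N:\overline X_{i,N}\ge\mu_i+\xi\}.$$
The last term has mean at most $2/\xi^2$.

Consider a pull of $i$ among the first $s$ exploration stages that is not counted by $W_i$. It follows $N\ge1$ earlier pulls, with $N\le2f(s/N)/((1-2\eta)\Delta_i)^2$. If $N\ge\Delta_i^{-2}$, then $f(s/N)\le f(s\Delta_i^2)$. If $N<\Delta_i^{-2}$, use $f\ge1$. In both cases $N\le2f(s\Delta_i^2)/((1-2\eta)\Delta_i)^2$. ∎

**Lemma 7.** *The number $U$ of stages with $\mu\notin\mathcal C_t$ satisfies $\mathbb EU\le1$. Moreover, outside a random set of stages of expected size at most $C(Kn+\Gamma\log(e\Gamma)+1/\epsilon)$, we have $\mu\in\mathcal C_t$ and, for all $\lambda\in\mathcal C_t$,*
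$$d(\lambda,\mu)\le x_t:=16\sqrt{\frac{\log(Kt)}{\epsilon t}},\qquad\|H_\lambda-H_\mu\|_\infty\le2w_t(K)\ \text{ if the survey is over}.$$

We call the stages outside this random set *regular*.

*Proof.* Take union bounds over the possible sample counts. Test (a) rejects $\mu$ with probability at most $4Kt(Kt)^{-8}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, test (b) rejects it with probability at most $2t(Kt)^{-32}$.

For test (c), note that $\mathbb E\widehat H=H_\mu$. Apply Hoeffding's inequality with deviation $w_t(K)/2$ at the $K-1$ points where $H_\mu$ equals $1/K,\dots,(K-1)/K$. Monotonicity extends the bound to all points at a cost of $1/K\le w_t(K)/2$. So (c) rejects $\mu$ with probability at most $2K(Kt)^{-8}$. Summing over $t$ gives $\mathbb EU\le1$.

A certified stage with $\mu\in\mathcal C_t$ pulls an optimal arm. By Lemma 6 with $\eta=1/4$, the number of non-survey pulls of arm 1 before stage $t$ is therefore at least
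$$t-1-Kn-U-\sum_{i\ge2}W_i-8\Gamma f(t).$$
This is at least $t/2$ once $t\ge4(1+Kn+U+\sum_iW_i)+C\Gamma\log(e\Gamma)$. One of the two averages of arm 1 in test (a) then uses at least $t/4$ rewards.

For $t\ge2$, Chernoff's bound gives $\mathbb P(F_t<\epsilon t/4)\le e^{-\epsilon(t-1)/8}$, and these probabilities sum to at most $C/\epsilon$.

Discard the stages before the threshold above, those with $F_t<\epsilon t/4$, and those with $\mu\notin\mathcal C_t$. At every other stage the triangle inequality gives the claim, since $2w_t(\epsilon t/4)=x_t$. ∎

*Proof of Theorem 3.* Certified stages cost at most $\max_i\Delta_i$ in expectation. The survey costs $n\sum_i\Delta_i$ and begins only once $\log T\ge n$. Since all gaps are at most 1, these facts and Lemma 6 with $s\le T$ give the sub-logarithmic bound.

At a regular stage with $x_t<r$, the set $\mathcal C_t$ is nonempty and contains no rival. Such a stage is not an exploration stage. We have $x_t<r$ for all $t\ge C\log(K/(\epsilon r))/(\epsilon r^2)$, which proves (2).

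For (1), apply Lemma 6 at $s=S$ with $\eta=L_i^{-1/3}/4$. Since $f$ is concave, $\mathbb Ef(S\Delta_i^2)\le L_i+3\log L_i$. Conclude with $(1-2\eta)^{-2}\le1+12\eta$. ∎

**Lemma 8.** *If the weights are uniform and $d(\lambda,\mu)\le x\le1/e$, then for every $m\ge1$,*
$$\Big|\sum_{i\ge2}(\lambda_i^m-\mu_i^m)\Big|\le Kx\,\big(C(m+\log(1/x))\big)^{m/2}.$$

*Proof.* We have $\frac1K\sum_i\lambda_i^m=\int\mathrm{He}_m\,dG_\lambda$. Integration by parts gives
$$\Big|\frac1K\sum_i(\lambda_i^m-\mu_i^m)\Big|\le m\int|\mathrm{He}_{m-1}(y)|\,|G_\lambda(y)-G_\mu(y)|\,dy.$$
For a standard normal $Z$, $\mathrm{He}_l(y)=\mathbb E(y+\mathrm iZ)^l$. Hence $|\mathrm{He}_l(y)|\le(|y|+\sqrt l)^l$.

Let $M=1+\sqrt{2\log(1/x)}$. The difference $|G_\lambda-G_\mu|$ is at most $x$ everywhere. By Gaussian tails, it is at most $xe^{-u^2/2}$ at $|y|=M+u$, $u\ge0$. The right side above is thus at most $5mx(M+2\sqrt m)^m$. Finally, remove arm 1 using $|\lambda_1^m-\mu_1^m|\le mx$. ∎

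### B.2 Many Arms

*Proof of Lemma 3.* Suppose such a rival exists, with $\lambda_j\ge\lambda_1$ for some $j\ge2$. Choose $c'<c$ and $\gamma>0$ with $c'\log\rho>1-\beta+2\gamma$. Let $k=c'\log K+O(1)$ be even, and put
$$q(y)=1+\mathcal T_k(z(y)),$$
where $\mathcal T_k$ is the Chebyshev polynomial. Then $q\ge0$ on $\mathbb R$, $|q|\le2\Phi^k$ on $\mathbb C$, and $q\ge\Phi^k/2$ to the right of $I$. Since $\lambda_j\ge\mu^\star-o(1)$,
$$q(\lambda_j)\ge K^{c'\log\rho-o(1)}.\tag{6}$$

*Step 1: the free observations.* By Cauchy's estimates on the unit circle, the coefficients of $q$ are at most $e^{O(k)}=K^{O(1)}$ in absolute value. Apply Lemma 8 with $x=e^{-c\Lambda/2}$. For $m\le k$, the power sums differ by at most $\exp(-(c-c'-o(1))\Lambda/2)$, which is smaller than every fixed power of $1/K$. Hence
$$\sum_{i\ge2}q(\lambda_i)=\sum_{i\ge2}q(\mu_i)+o(1).\tag{7}$$

*Step 2: a bounded estimator of $q$.* Let $\sigma=n^{-1/2}$ and let $Z,Z'$ be independent standard normals. Define the real polynomial $\hat q(y)=\mathbb E\,q(y+\mathrm i\sigma Z)$. The law of $Z'+\mathrm iZ$ is rotation invariant, so its positive integer powers have mean zero. Therefore
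$$\mathbb E\,\hat q(y+\sigma Z')=q(y).$$

Fix $\eta\in(0,1/2)$ small enough that, for large $K$, $\Phi^k\le K^{\gamma/2}$ within complex distance $3\eta$ of $I$. Write $I_\eta$ for the closed real $\eta$-neighbourhood of $I$.

Let $|y|\le2$, and let $\mathcal A$ be either $\{\sigma|Z|>\eta\}$ or $\{\sigma|Z'|>\eta\}$. Since $n/\log K\to\infty$, the Cauchy–Schwarz inequality gives
$$\mathbb E\Big[\big(C(1+|y|+\sigma|Z|+\sigma|Z'|)\big)^k\mathbf 1_{\mathcal A}\Big]\le e^{O(k)}e^{-\eta^2n/4}\le K^{-2}.\tag{8}$$
For a suitable $C$, the $k$-th power in (8) dominates both $|q(y+\mathrm i\sigma Z)|$ and $|q(y+\sigma Z'+\mathrm i\sigma Z)|$.

With the first choice of $\mathcal A$, (8) shows that $|\hat q|\le2K^{\gamma/2}+K^{-2}\le K^\gamma$ on $I_{2\eta}$. Define
$$\phi=\hat q\,\mathbf 1_{I_{2\eta}},\qquad\psi(y)=\mathbb E\,\phi(y+\sigma Z').$$
Then $|\psi|\le K^\gamma$ everywhere. With the second choice of $\mathcal A$, (8) shows that $|\psi-q|\le K^{-2}$ on $I_\eta$. Because $q\ge0$, it follows that for all real $y$,
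$$q(y)\ge\psi(y)-K^{-2}-K^\gamma\mathbf 1\{y\notin I_\eta\}.\tag{9}$$

*Step 3: the survey.* The polynomial $\hat q$ has at most $k$ monotone pieces, so $\phi$ has total variation at most $(2k+2)K^\gamma$. Since $\sum_i\psi(\lambda_i)=K\int\phi\,dH_\lambda$, integration by parts gives
$$\Big|\sum_i\psi(\lambda_i)-\sum_i\psi(\mu_i)\Big|\le(2k+2)K^{1-\beta+\gamma}.\tag{10}$$

The law $H_\mu$ puts mass at most $1/K+2e^{-\eta^2n/2}\le2/K$ outside $I_\eta$. So $H_\lambda$ puts mass at most $2/K+2K^{-\beta}$ there. Each $\lambda_i\notin I_\eta$ contributes at least $1/(2K)$ to this mass, so there are at most $8K^{1-\beta}$ such coordinates.

Sum (9) at $y=\lambda_i$ over $i\ne1,j$. Apply (10), paying at most $K^\gamma$ for each omitted term, and then replace $\psi(\mu_i)$ by $q(\mu_i)$ for $i\ge2$. This gives
$$\sum_{i\ne1,j}q(\lambda_i)\ge\sum_{i\ge2}q(\mu_i)-CkK^{1-\beta+\gamma}.$$
By (7), $q(\lambda_j)\le CkK^{1-\beta+\gamma}$. This contradicts (6) for large $K$. ∎

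*Proof of Theorem 4.* Let $t(c)$ be the first stage from which $x_t\le e^{-c\Lambda/2}$ always holds. Uniformly in $\epsilon$,
$$\log t(c)=(1+o(1))\big(\log(1/\epsilon)+c\Lambda\big).$$
Apply Lemma 3 with $\beta=0$ and $c_0=2/\log\rho$. Its second condition is then automatic, so no regular stage after $t(c_0)$ is an exploration stage. There are two cases.

- If $\log(1/\epsilon)\ge(\log K)^2$, then $\log t(c_0)=(1+o(1))L$, which is already enough.
- Otherwise $\log t(c_0)=O((\log K)^2)$. Fix $\beta\in(0,1/2)$ and $c\in((1-\beta)/\log\rho,c_0)$. For large $K$, we have $2w_t(K)\le K^{-\beta}$ for all $t\le t(c_0)$. The survey ends at stage $e^{o(\Lambda)}$, before $t(c)$. By Lemma 3, no regular stage between $t(c)$ and $t(c_0)$ is an exploration stage either.

The expected number of irregular stages is at most $e^{o(\Lambda)}/\epsilon$. Letting $\beta\uparrow1/2$ and $c\downarrow1/(2\log\rho)$ gives $\log(e+\mathbb ES)\le(1+o(1))L$. Insert this in (1), and use $n=o(L)$ and $\Delta_i\le1/\Delta_i$. ∎

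### B.3 Small Gaps

*Proof of Theorem 5.* We first show that
$$r\ge\frac{\Pi}{C_K\,(\log(e/\Pi))^{(K-1)/2}}.\tag{11}$$
This is immediate unless $r\le\min\{1/e,\ \min_{i\ge2}\Delta_i/2\}$. In that case take a rival with $d(\lambda,\mu)=r$ and $\lambda_j\ge\lambda_1$, $j\ge2$. Put $P_\lambda(y)=\prod_{i\ge2}(y-\lambda_i)$.

By Newton's identities, the coefficients of $P_\lambda$ are fixed polynomials in the first $K-1$ power sums of $\lambda_2,\dots,\lambda_K$, which lie in $[0,K]$. Moreover $P_\lambda(\lambda_j)=0$, and $\lambda_j-\mu_i\ge\Delta_i/2$ for $i\ge2$. Lemma 8 therefore gives
$$2^{1-K}\Pi\le P_\mu(\lambda_j)-P_\lambda(\lambda_j)\le C_K\,r\,(\log(1/r))^{(K-1)/2}.$$
The right side is at most $C_K\sqrt r$, so $\log(1/r)\le C_K\log(e/\Pi)$. Substituting back proves (11).

Since $\Gamma\le K/\Pi^2$, inequality (2) now gives
$$\mathbb ES\le\frac{C_K}{\epsilon\Pi^2}\Big(\log\frac e{\epsilon\Pi}\Big)^K.$$
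The bound on $L_i$ follows. ∎

### B.4 Unknown Weights

*Proof of Theorem 6.* Define $r$ as before, but minimize over pairs $(\lambda,p')$ with $\lambda$ a rival and $p'$ in the closed simplex. This set is compact. If $r=0$, some such pair has $\lambda_1=\mu_1$ and $\sum_ip_i'\delta_{\lambda_i}=\sum_ip_i\delta_{\mu_i}$.

The latter measure has $K$ distinct atoms, so $\lambda$ is a permutation of $\mu$. Since $\lambda_1=\mu_1$, it is not a rival, a contradiction. Hence $r>0$, and the proof of Theorem 3 applies with pairs in place of instances.

For the converse, note that $R_T$ is continuous in $p$ for fixed $T$. The sub-logarithmic bound therefore also holds for weights with zero entries.

Obtain $\lambda$ from $\mu$ by raising arm $i$ to $\mu_1+\eta$. Obtain $p'$ from $p$ by transferring the weight of arm $i$ to arm $j$. Since $\mu_i=\mu_j$, the free observations have the same law under $(\lambda,p')$ as under $(\mu,p)$. The proof of Lemma 4 then gives
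$$\tfrac12(\Delta_i+\eta)^2\,\mathbb EN_i(T)\ge(1-o(1))\log T.$$
Let $\eta\downarrow0$. ∎
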